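# On the best strong posterior contraction rates for fixed log-concave priors in the white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a spatially inhomogeneous function and its derivatives can be recovered in the white noise model with a log-concave prior that is *fixed*, that is, independent of the sample size $n$. For balls of $B^\beta_{pp}([0,1]^d)$, $1\le p<2$, and $H^s$-loss, $0\le s<\beta+d/2-d/p$, we find the exact optimal contraction exponent among all such priors, without assuming independent coefficients. Either the smoothness-matching Besov-Laplace prior is minimax, or every fixed log-concave prior loses a power of $n$. For $p=1$ the second alternative always holds. Besov-Laplace priors attain the best exponent among symmetric fixed log-concave priors. In the second alternative with $s>0$, an explicit asymmetric prior is polynomially faster, and attains the optimal exponent up to logarithms. We also show that, for almost every jump location, a fixed log-concave prior cannot recover a single step on $[0,1]$ faster than $n^{-(1-1/\sqrt2)}$ in $L^2$, and that this rate is attained.

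## 1 Introduction

Besov-Laplace priors were introduced by Lassas, Saksman and Siltanen [23], after total variation priors had been found to lose their edge-preserving behaviour under mesh refinement [24]. They combine three attractive features. They are probability measures on function space, and can be specified without reference to the experiment. They are log-concave, and so are their posteriors under Gaussian noise. Finally, their $\ell^1$-type penalty is suited to functions with jumps or spikes [1], for which Gaussian priors are polynomially sub-optimal [7].

This article asks whether *any* prior with the first two features recovers such functions optimally, and, if not, what the best possible rate is.

### 1.1 Existing literature and motivation

Agapiou, Dashti and Helin [5] obtained minimax contraction rates over $B^\beta_{11}$ for Laplace priors that are undersmoothing and rescaled by a power of $n$. Later work follows this pattern or estimates the tuning [6, 7, 20]. The necessity of such tuning was raised in [20, Remark 2].

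Our starting point is the work of Dolera, Favaro and Giordano [14]. Its first version stated that the non-rescaled smoothness-matching prior is minimax over $B^\beta_{11}$ in a range of Sobolev norms. The proof inferred from $f_0\in B^\beta_{11}$ that the sequence $l^{1/2+\beta/d}f_{0,l}$ is bounded, which is not valid. The revised version replaces that statement with sharp rates for Besov-Laplace priors with power scalings. It shows that, within this family, rescaling is necessary when $p=1$, and that a suitable rescaled prior is minimax when $\beta>3s+d$.

The lower bounds in this literature concern Gaussian priors [7, 11] or specific product priors [3, 4, 14]. They leave open the possibility that another basis, another coefficient law, convex constraints or dependence would remove the need for rescaling while preserving log-concavity.

### 1.2 Our contributions

Theorem 1 settles this question in the white noise model for $1\le p<2$ and $0\le s<\beta+d/2-d/p$. It identifies the best $H^s$-contraction exponent over Besov balls among all fixed log-concave priors, and also among the symmetric ones. The minimax exponent is attainable if and only if

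$$p\ \ge\ p_s:=\frac{2(\beta+s+d)}{2\beta+d}.$$

This fails for $p=1$, however large the smoothness.

For $s=0$, a Besov-Laplace prior attains the best exponent. For $s>0$ and $p<p_s$, no symmetric fixed log-concave prior does, although the parameter set and the loss are symmetric. We construct an asymmetric one that attains it up to logarithms. It contains a latent scale which the likelihood drives to zero at a prescribed speed, so that the prior rescales itself without losing log-concavity. In the same range, no fixed log-concave prior is best possible for both the function and its derivatives (Corollary 3).

Theorem 4 treats arbitrary bounded classes in $L^2$-loss. It shows that the rate of a fixed log-concave prior controls the Kolmogorov widths of the class. This yields the sharp rate for a single jump (Corollary 5).

The lower bounds rest on the slicing theorem of Klartag and Lehec [22], which builds on Guan [21]. We use it to pass from contraction rates to the covariance spectrum of the prior, and then to that of the posterior at a different sample size. The last step adapts the conflict between spread and bias known for the Bayesian lasso [12] and for Besov-Laplace priors [14].

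### 1.3 Organisation of the paper

Section 2 introduces the model and outlines the argument. Section 3 presents the priors and the main results, and Section 4 discusses their scope. The lemmas and remaining proofs are in Section 5.

## 2 On log-concave priors in the white noise model

### 2.1 Preliminaries and notation

Let $(e_l)_{l\ge1}$ be a sufficiently regular orthonormal wavelet basis of $L^2=L^2([0,1]^d)$, ordered by resolution. We identify $f$ with its coefficients $(f_l)$. We write $|f|$ for the $L^2$-norm and $\|\cdot\|_q$ for the $\ell^q$-norm of the coefficients. Throughout, $1\le p<2$ and

$$w:=\beta+\frac d2-\frac dp,\qquad 0\le s<w,\qquad \theta:=\frac{\beta}{\beta-s},\qquad \bar r:=\frac{\beta-s}{2\beta+d}.$$

The norms of $B^\beta_p=B^\beta_{pp}$ and of $H^s$ are

$$\|f\|_{B^\beta_p}^p=\sum_l l^{pw/d}|f_l|^p,\qquad \|f\|_{H^s}^2=\sum_l l^{2s/d}f_l^2 .$$

Let $K_B$ be the centred ball of radius $B$ in $B^\beta_p$. Up to logarithms, the minimax $H^s$-rate over $K_B$ has exponent $\min\{\bar r,(w-s)/(2w)\}$ [17, 18].

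For dyadic $N=1,2,4,\dots$, let $P_N$ be the projection onto the block of coordinates $N\le l<2N$. The covariance eigenvalues of a measure $\mu$ are denoted by $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$. Constants $c,C$ may change from line to line, and $\lesssim,\simeq$ denote bounds up to constants.

A Borel probability measure $\mu$ on $L^2$ is *log-concave* if $\mu(tS+(1-t)S')\ge\mu(S)^t\mu(S')^{1-t}$ for all compact $S,S'$ and $t\in(0,1)$. It is *symmetric* if it is invariant under $f\mapsto-f$. We use four known facts, in which all constants are universal.

**(F1)** Log-concavity is determined by the finite-dimensional marginals. It is preserved by products, continuous affine maps and reweighting with log-concave functions. If $\mu$ is log-concave and $g(f,y)\ge0$ is jointly log-concave, then $y\mapsto\int g(f,y)\mu(df)$ is log-concave. See [9] and the Prékopa-Leindler inequality [10].

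**(F2)** (Borell's lemma [9].) If $\mu$ is log-concave and $\mu(|f-f_0|\le\delta)\ge0.9$, then $\mu(|f-f_0|>t\delta)\le Ce^{-ct}$ for all $t>0$. In particular, a centred log-concave real variable $Y$ of variance at most $\sigma^2$ satisfies $P(|Y|>t\sigma)\le Ce^{-ct}$, and $\log Ee^{tY}\le Ct^2\sigma^2$ when $|t|\sigma\le c$.

**(F3)** (Brascamp-Lieb [10].) Let $\nu(dx)\propto e^{-n|x-y|^2/2}\mu(dx)$, with $\mu$ log-concave on $\mathbb R^m$. Then every 1-Lipschitz function has $\nu$-variance at most $1/n$. Applying this to the exponential tilts of $\nu$ gives $\log\int e^{\langle u,x-\bar x\rangle}d\nu\le|u|^2/(2n)$, where $\bar x$ is the mean of $\nu$.

**(F4)** (Slicing theorem [22].) A log-concave density on $\mathbb R^m$ with covariance $\Sigma$ is bounded by $C^m(\det\Sigma)^{-1/2}$.

### 2.2 The Gaussian white noise model, fixed priors and posteriors

We observe $X^{(n)}_l=f_{0,l}+n^{-1/2}W_l$, $l\ge1$, with independent standard normal $W_l$. Expectation over the noise is denoted by $E$. A *fixed prior* is one Borel probability measure $\Pi$ on $L^2$, used for every $n$. It may depend on $\beta,p,s$ and $B$.

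With $W(h)=\sum_lW_lh_l$, the posterior is

$$\Pi_n(df)=\frac{L_n(f)}{Z_n}\Pi(df),\qquad L_n(f)=e^{\sqrt nW(f-f_0)-n|f-f_0|^2/2},\qquad Z_n=\int L_n\,d\Pi .$$

Almost surely, the series $W(f-f_0)$ converges on an affine subspace of full prior mass, and we set $L_n=0$ outside it. Thus $\Pi_n$ is log-concave whenever $\Pi$ is. We put

$$\bar\Pi_n=E\,\Pi_n,\qquad R_n(f_0)=\int|f-f_0|^2d\bar\Pi_n,\qquad F_n(f_0)=-E\log Z_n .$$

We say that $\Pi$ *has $H^s$-rate $\varepsilon_n$ over $\mathcal F$* if, for every $M_n\to\infty$,

$$\sup_{f_0\in\mathcal F}\bar\Pi_n(\|f-f_0\|_{H^s}>M_n\varepsilon_n)\to0 .$$

The lower bounds use only the following consequence: for some integer $A$,

$$\sup_{f_0\in\mathcal F}\bar\Pi_n(\|f-f_0\|_{H^s}>A\varepsilon_n)\le\frac1{100}\qquad\text{for all }n\ge A.\tag{1}$$

### 2.3 From contraction rates to the spectrum of the prior

A fixed prior must serve each block at two different sample sizes. At the larger one, the posterior under $f_0=0$ has to be narrow in that block. As long as $F_n(0)$ is smaller than the dimension of the block, the prior must already be narrow in most of its directions. At the smaller sample size, the posterior inherits this narrowness. Its exponential tails then prevent it from following a single large coefficient.

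The outcome depends on how large $F_n(0)$ can be, and this is controlled by the $L^2$-risk. A symmetric prior has no bias at the origin. An asymmetric prior can carry a low-frequency bias that is large in $L^2$ but costs little in $H^s$. This is why two different exponents appear.

## 3 Main results

### 3.1 Besov-Laplace priors and self-rescaling priors

The non-rescaled $\alpha$-regular Besov-Laplace prior $\Pi^{\rm L}_\alpha$ is the law of $\sum_ll^{-1/2-\alpha/d}Y_le_l$, where the $Y_l$ are independent standard Laplace variables.

To define the second prior, let $s>0$ and $0<r<\bar r$, and set $1/a=1/r-2\theta$. Let $\xi\in(0,1]$ have density proportional to

$$q(\xi)=\prod_{N\text{ dyadic}}\min(1,\xi N^a)^N .$$

In block $N$, let $u_N=N^{-1/2}(1,\dots,1)$, and let $Q_N$ be the projection onto the orthogonal complement of $u_N$. Let $U_N$ be uniform on the unit $\ell^1$-ball of the block, let $Y_N$ be a vector of independent standard Laplace variables, and let $g_N$ be standard normal. All these variables, and $\xi$, are independent. The *self-rescaling prior* $\Pi^*_r$ is the law of the function with blocks

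$$P_Nf=Q_N\big(\rho_N(\xi)U_N+N^{-1/2-\beta/d}Y_N\big)+(\xi v_N+\tau_Ng_N)u_N,\tag{2}$$

where

$$\rho_N(\xi)=\min(\xi,N^{-a})N^{1/2-s/d},\qquad v_N=\frac{N^{-s/d}}{\log_2(2N)},\qquad\tau_N=N^{-(\beta-s)/(2rd)} .$$

This prior is carried by $H^s$, by (8) below. It is also log-concave. Indeed, $\xi$ and the vectors $y_N=\rho_N(\xi)U_N$, $N\le J$, have joint density proportional to

$$1_{(0,1]}(\xi)\prod_{N>J}\min(1,\xi N^a)^N\prod_{N\le J}1\{\|y_N\|_1\le\rho_N(\xi)\}.$$

This density is log-concave because each $\rho_N$ is concave, and (F1) applies.

Elements of $K_B$ have very small components along $u_N$. Through the terms $\xi v_Nu_N$, the likelihood therefore pushes $\xi$ towards zero, and the $\ell^1$-balls shrink with it.

### 3.2 The best strong posterior contraction rates

For $\alpha\ge s$, define

$$\varphi(\alpha)=\frac{w-s}{w+\alpha+d/2},\qquad\chi(\alpha)=\frac{\alpha-s}{d+2\alpha},\qquad\psi(\alpha)=\frac{\alpha-s}{d+2\theta(\alpha-s)},$$

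and

$$r_{\rm sym}(s)=\max_{w\le\alpha\le\beta}\min\{\chi(\alpha),\varphi(\alpha)\},\qquad r_{\rm lc}(s)=\max_{w\le\alpha\le\beta}\min\{\psi(\alpha),\varphi(\alpha)\}.\tag{3}$$

The function $\varphi$ is decreasing. Both $\chi$ and $\psi$ increase from $0$ at $\alpha=s$ to $\bar r$ at $\alpha=\beta$.

**Theorem 1.** *Let $1\le p<2$, $0\le s<w$ and $B>0$.*

*(i) If a fixed log-concave prior has $H^s$-rate $n^{-r}$ over $K_B$, then $r\le r_{\rm lc}(s)$. If the prior is also symmetric, then $r\le r_{\rm sym}(s)$.*

*(ii) If $\alpha$ attains the first maximum in (3), then $\Pi^{\rm L}_\alpha$ has $H^s$-rate $n^{-r_{\rm sym}(s)}$ over $K_B$. If $r:=r_{\rm lc}(s)>r_{\rm sym}(s)$, then $\Pi^*_r$ has $H^s$-rate $n^{-r}(\log n)^C$ over $K_B$, for some $C$.*

*(iii) If $p\ge p_s$, both exponents equal the minimax exponent $\bar r$, which is attained by $\Pi^{\rm L}_\beta$. If $p<p_s$, both are strictly smaller than the minimax exponent. In that case they coincide for $s=0$, while $r_{\rm sym}(s)<r_{\rm lc}(s)$ for $s>0$.*

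*(iv) For any fixed log-concave prior and any $r>r_{\rm lc}(s)$, the set of $f_0$ at which the prior has $H^s$-rate $n^{-r}$ is meagre in $B^\beta_p$.*

*Proof.* Everything depends on $\beta,s,\alpha$ and $d$ only through $\beta/d$, $s/d$ and $\alpha/d$. We therefore take $d=1$.

(i) Assume (1) with $\varepsilon_n=n^{-r}$, $r>0$. A posterior draw is a randomised estimator, and $K_B$ contains the hypercube $\{\pm cN^{-\beta-1/2}\}^N$ in block $N$. The usual minimax lower bound in probability [25, Section 2.6] gives $r\le\bar r$. Hence $r=\psi(\alpha)$ for

$$\alpha=s+\frac r{1-2\theta r}\in(s,\beta].$$

If $\alpha\le w$, Lemma 12(a) gives $r\le\min\{\psi(w),\varphi(w)\}$.

If $\alpha>w$, take $\kappa>1-2\theta r$ close enough to $1-2\theta r$ that $\alpha':=s+r/\kappa>w$. Then $\kappa(w-s)<r$, and Lemmas 10, 11 and 12(b) give $r\le\varphi(\alpha')$. Letting $\alpha'\uparrow\alpha$ yields $r\le\min\{\psi(\alpha),\varphi(\alpha)\}$.

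For a symmetric prior, Lemma 10 allows $\kappa=(1-2r)/(1+2s)$. Then $\alpha=s+r/\kappa$ solves $\chi(\alpha)=r$, and the same argument applies with $\chi$ in place of $\psi$.

(iii) Direct calculation shows that $p\ge p_s$ is equivalent to $\varphi(\beta)\ge\bar r$. In that case both maxima are attained at $\beta$ and equal $\bar r$. Otherwise both are smaller than $\bar r$. In either case they are at most $\varphi(w)<(w-s)/(2w)$, which gives the comparisons with the minimax exponent.

For $s=0$ we have $\chi=\psi$. Now let $s>0$ and $p<p_s$. Since $\chi(w)<\varphi(w)$, the graphs of $\chi$ and $\varphi$ cross in $(w,\beta)$. On this interval $\theta(\alpha-s)<\alpha$, so $\psi>\chi$. Slightly to the left of the crossing point, both $\psi$ and $\varphi$ therefore exceed $r_{\rm sym}(s)$.

(ii) By Theorem 2 of the revised version of [14], for $\alpha>s$ the prior $\Pi^{\rm L}_\alpha$ has $H^s$-rate over $K_B$ with exponent

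$$\min\Big\{\chi(\alpha),\ \frac{\beta-s}{\beta+\alpha+1},\ \varphi(\alpha)\Big\}.$$

The upper bounds for $s=0$ go back to [5]. For $\alpha\le\beta$ the middle term is at least $\bar r\ge\chi(\alpha)$, which proves the first claim.

If $r=r_{\rm lc}(s)>r_{\rm sym}(s)$, then $s>0$ and $r<\bar r$ by (iii). Let $\alpha^*$ attain the second maximum in (3). Since $\psi(s+a)=r\le\psi(\alpha^*)$, we have $\max(w,s+a)\le\alpha^*$. Therefore

$$r\le\varphi(\max(w,s+a)),\tag{4}$$

and Lemma 14 applies.

(iv) Let $\mathcal F_A$ be the set of $f_0\in B^\beta_p$ that satisfy the inequality in (1), with $\varepsilon_n=n^{-r}$, for all $n\ge A$. Convergence in $B^\beta_p$ implies convergence in $H^s$, and convergence in total variation of the laws of the data. By Fatou's lemma, $\mathcal F_A$ is closed. If it contained a ball with centre $f_1$, the prior translated by $-f_1$ would satisfy (1) on a centred ball. This contradicts the proof of (i). Hence $\bigcup_A\mathcal F_A$ is meagre. ∎

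For $s=0$ and $p=1$, the best rate is $n^{-\alpha_0/(2\alpha_0+d)}$, where

$$\alpha_0=\tfrac12\Big(\beta-d+\sqrt{\beta^2+2\beta d-d^2}\Big)<\beta .$$

The table lists some exponents for $d=p=1$.

| $(\beta,s)$ | $\Pi^{\rm L}_\beta$ | $r_{\rm sym}$ | $r_{\rm lc}$ | minimax |
|---|---|---|---|---|
| $(1,0)$ | $0.250$ | $0.293$ | $0.293$ | $0.333$ |
| $(2,0)$ | $0.375$ | $0.392$ | $0.392$ | $0.400$ |
| $(2,1)$ | $0.125$ | $0.140$ | $0.143$ | $0.167$ |

**Remark 2** (The value of rescaling). For $p=1$ and $\beta>3s+d$, suitably rescaled Laplace priors are minimax [14]. By Theorem 1, their dependence on $n$ cannot be removed within the log-concave class.

The situation is different when $\beta p/(4-p)\le s<w$. Then $\psi(w)\ge\varphi(w)$, so $r_{\rm lc}(s)=(w-s)/(2w+d/2)$. By Lemma 12(a), even $n$-dependent log-concave priors cannot exceed this exponent. In this range, self-rescaling attains the same exponent as the best tuning with the sample size.

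### 3.3 Applications to derivative estimation

For integer $s$, the $H^s$-norm is equivalent to the sum of the $L^2$-norms of the partial derivatives of order at most $s$. Theorem 1 thus gives the best exponent for recovering them jointly by differentiating posterior draws. Below the threshold $p_s$, this plug-in strategy is sub-optimal even by comparison with other fixed log-concave priors.

**Corollary 3.** *Let $0<s<w$ and $1\le p<p_s$. Define $\alpha_0$ by $r_{\rm lc}(0)=\alpha_0/(2\alpha_0+d)$. If a fixed log-concave prior has $L^2$-rate $n^{-r_{\rm lc}(0)}$ and $H^s$-rate $n^{-r}$ over $K_B$, then*

$$r\le\frac{w-s}{w+\alpha_0+d/2}<r_{\rm sym}(s)<r_{\rm lc}(s).$$

*Proof.* Take $d=1$, and note that $w<\alpha_0\le\beta$. Lemma 6 gives $nR_n(0)\lesssim n^\kappa$ with $\kappa=1/(2\alpha_0+1)$. Lemma 11, applied in $L^2$, gives (7) with $\alpha=\alpha_0$. If $r>\varphi(\alpha_0)$, then $r>\kappa(w-s)$, and Lemma 12(b) yields a contradiction.

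It remains to check that $\varphi(\alpha_0)<\chi(\alpha_0)$, which places $\alpha_0$ to the right of the crossing point. If $\alpha_0=\beta$, this is the condition $p<p_s$. Otherwise $\alpha_0/(2\alpha_0+1)=w/(w+\alpha_0+1/2)$, so that $\varphi(\alpha_0)/\chi(\alpha_0)=(1-s/w)/(1-s/\alpha_0)<1$. ∎

### 3.4 Applications to general classes and jumps

Let $d_N(\mathcal F)=\inf_{\dim V\le N}\sup_{f\in\mathcal F}\operatorname{dist}(f,V)$ be the Kolmogorov widths of $\mathcal F$ in $L^2$.

**Theorem 4.** *Let $\mathcal F\subset L^2$ be bounded and $0<r<1/2$. If a fixed log-concave prior satisfies (1) with $s=0$ and $\varepsilon_n=O(n^{-r})$, then*

$$d_N(\mathcal F)=O(N^{-\omega}),\qquad\omega=\frac{r}{2(1-r)(1-2r)} .$$

*The same holds with $o$ in place of $O$ in both places. Moreover, some fixed Gaussian prior has $L^2$-rate $n^{-r'}$ over $\mathcal F$, where $r'=r/(1+(1-2r)^2)$.*

The difference $r-r'$ is always smaller than $0.053$. This bounds the gain in the $L^2$-exponent of fixed log-concave priors over fixed Gaussian priors, on any bounded class.

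**Corollary 5.** *Let $d=1$ and $r_J=1-1/\sqrt2$. For any fixed log-concave prior and any $\varepsilon_n=o(n^{-r_J})$, the set of $t\in[0,1]$ such that the prior has $L^2$-rate $\varepsilon_n$ at $1_{[0,t]}$ is Lebesgue-null. The prior $\Pi^{\rm L}_{1/\sqrt2}$ has $L^2$-rate $n^{-r_J}$ over every bounded subset of $BV([0,1])$.*

For fixed log-concave priors, a single unit step is thus as hard as a whole ball of $BV$. Its rate is slower than the minimax rate $n^{-1/3}$ over that ball. Both results are proved in Section 5.4.

## 4 Discussion

Over $B^\beta_p$ with $p<p_s$, a prior cannot be fixed, log-concave and minimax at once. Theorem 1 gives the exact loss in the exponent when the first two properties are kept. We have not determined whether the logarithmic factor in the rate of $\Pi^*_r$ is necessary.

### 4.1 Adaptation

The lower bounds allow the prior to use the true smoothness, so they are not a cost of adaptation. The priors attaining them are not adaptive. Hierarchical Laplace priors [6, 20] and heavy-tailed priors [2, 3] are in general not log-concave, and the lower bounds do not apply to them.

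### 4.2 Beyond the white noise model

The proofs use the fact that the log-likelihood is a concave quadratic. We make no claim for density estimation or non-linear inverse problems. The results also concern the posterior distribution and not its mode, whose edge-preserving properties are studied in [1].

## 5 Proofs

We take $d=1$ throughout, as in the proof of Theorem 1.

### 5.1 Auxiliary results

In this subsection $\Pi$ is log-concave and all constants are universal. The first lemma uses the Lipschitz dependence of the posterior on the data, in the spirit of [14, 15, 16].

**Lemma 6.** *Every 1-Lipschitz $g:L^2\to\mathbb R$ has variance at most $2/n$ under $\bar\Pi_n$. Consequently, if $g\ge0$ and $\bar\Pi_n(g\le t)\ge1/6$, then $\int g^2d\bar\Pi_n\le C(t^2+1/n)$.*

*Proof.* First let $g$ be bounded and depend on finitely many coordinates, all among the first $m$. Condition on the observations $X_{>m}$. The posterior of the first $m$ coordinates has the form in (F3), with $y=X_{\le m}$. Thus $\operatorname{Var}_{\Pi_n}g\le1/n$.

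Let $G=\int g\,d\Pi_n$. Its derivative with respect to $X_{\le m}$ in a unit direction $u$ is $n\operatorname{Cov}_{\Pi_n}(g,\langle u,\cdot\rangle)$, which has modulus at most $1$. The Gaussian Poincaré inequality gives $\operatorname{Var}(G\mid X_{>m})\le1/n$. As $m\to\infty$, $E[G\mid X_{>m}]\to EG$ in mean square, by the zero-one law. Hence $\operatorname{Var}G\le1/n$, and the total variance is at most $2/n$.

General $g$ follow by pointwise approximation and Fatou's lemma, applied to $\frac12\iint(g(f)-g(f'))^2$. The last claim follows from Chebyshev's inequality. ∎

Part (a) of the next lemma is Barron's chain rule [8], and part (c) is the standard evidence bound [19].

**Lemma 7.**

*(a) $0\le F_n(f_0)\le\frac n2\int|f-f_0|^2d\Pi$, and $F_{n+1}(f_0)\le F_n(f_0)+\frac12R_n(f_0)$.*

*(b) If $\bar\Pi_n(S)\ge7/8$, then $\Pi(S)\ge\frac14e^{-4(F_n(f_0)+1)}$.*

*(c) If $\Pi(n|f-f_0|^2\le H)\ge e^{-H}$, then with probability at least $1-e^{-H/8}$ both $Z_n$ and $\int L_n^{1/2}d\Pi$ are at least $e^{-2H}$.*

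*Proof.* (a) The first two inequalities follow from $EZ_n=1$ and Jensen's inequality. For the third, realise the noise at time $n+1$ as $(\sqrt nW+W')/\sqrt{n+1}$, with $W'$ an independent copy of $W$. Then

$$Z_{n+1}/Z_n=\int e^{W'(f-f_0)-|f-f_0|^2/2}d\Pi_n,$$

and Jensen's inequality applies again.

(b) Since $E\log_+Z_n\le1$, we have $E\log_-Z_n\le F_n+1$. Each of the events $\{Z_n\ge e^{-4(F_n+1)}\}$ and $\{\Pi_n(S)\ge1/2\}$ therefore has probability at least $3/4$. Now use $\Pi(S)=E[Z_n\Pi_n(S)]$.

(c) Average $\log L_n$ under the prior conditioned on the ball. The result is at least $-H/2$ plus a centred normal variable of variance at most $H$. It is therefore at least $-H$ with the stated probability. Conclude by Jensen's inequality. ∎

The next proof uses concavity in the radius, a device employed by Chatterjee [13] for least squares.

**Lemma 8.**

*(a) If $H\ge1$ and $\Pi(n|f-f_0|^2\le H)\ge e^{-H}$, then $R_n(f_0)\le CH/n$.*

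*(b) For every $n$, $R_n(f_0)\le C\int|f-f_0|^2d\Pi$.*

*Proof.* Write $h=f-f_0$.

(a) Let $\delta^2=H/n$ and $J(t)=\int_{|h|\le t}e^{\sqrt nW(h)}d\Pi$. By (F1), $\log J$ is concave. Jensen's inequality gives $J(\delta)\ge e^{-H}$ with probability at least $1/2$. Since $EJ(2\delta)\le e^{2H}$, we have $J(2\delta)\le e^{4H}$ with probability at least $1-e^{-2}$.

Both bounds hold with probability at least $1/3$, and concavity then gives $J(k\delta)\le e^{5kH}$ for $k\ge2$. On this event $Z_n\ge e^{-3H/2}$, so

$$\Pi_n\big(k\delta<|h|\le(k+1)\delta\big)\le\exp\big\{H\big(5(k+1)-k^2/2+3/2\big)\big\}.$$

The sum over $k\ge12$ is smaller than $1/2$. Hence $\bar\Pi_n(|h|\le12\delta)\ge1/6$, and Lemma 6 applies.

(b) Let $V=\int|h|^2d\Pi$ and $\bar h=\int h\,d\Pi$. Jensen's inequality gives $Z_n\ge e^{\sqrt nW(\bar h)-nV/2}$. Integrating over $W$, we obtain

$$R_n(f_0)\le e^{nV}\int|h|^2e^{n\sqrt V|h|}d\Pi .$$

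By (F2), this is at most $CV$ if $nV$ is below a small universal constant. Otherwise apply (a) with $H=CnV$. ∎

**Lemma 9.** *Let $\mu,\nu$ be log-concave and let $m\ge1$ be an integer.*

*(a) If some ball of radius $\delta$ has $\mu$-mass at least $e^{-m}$, then $\lambda_m(\mu)\le C\delta^2/m$.*

*(b) If $\int\sqrt{d\mu\,d\nu}\ge e^{-m}$, then $\lambda_{2m}(\nu)\le C\lambda_m(\mu)$.*

*Proof.* We may assume that the left-hand sides are positive.

(a) Project onto the first $m$ eigenvectors. By (F4), the projected density is at most $(C/\lambda_m(\mu))^{m/2}$. The projected ball has volume at most $(C\delta^2/m)^{m/2}$. The product of these two bounds must be at least $e^{-m}$.

(b) The span of the first $2m$ eigenvectors of $\nu$ contains an $m$-dimensional subspace orthogonal to the first $m$ eigenvectors of $\mu$. Project both measures onto it. This does not decrease the affinity $\int\sqrt{d\mu\,d\nu}$.

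By (F4), the image of $\nu$ has a density $g_\nu\le(C/\lambda_{2m}(\nu))^{m/2}$. Since the affinity is positive, the image of $\mu$ is non-degenerate, and so has a log-concave density $g_\mu$. Gaussian laws maximise entropy for a given covariance, hence $\sup g_\mu\ge(2\pi e\lambda_m(\mu))^{-m/2}$.

Integrating $\sqrt{g_\mu(x)g_\mu(y)}\le g_\mu((x+y)/2)$ in $x$ gives $\int\sqrt{g_\mu}\le2^m(\sup g_\mu)^{-1/2}$. Therefore

$$e^{-m}\le\int\sqrt{g_\mu g_\nu}\le\big(C\lambda_m(\mu)/\lambda_{2m}(\nu)\big)^{m/4}.\qquad∎$$

### 5.2 Lower bounds

Constants may now depend on the prior and on the parameters, but not on $n$ or $N$. We first show that a rate in $H^s$ forces a corresponding rate in $L^2$.

**Lemma 10.** *Let a fixed log-concave prior satisfy (1) over $K_B$ with $\varepsilon_n=n^{-r}$, where $0<r\le\bar r$. Then*

$$nR_n(0)\lesssim n^\kappa\tag{5}$$

*for every $\kappa>1-2\theta r$. If the prior is symmetric, (5) holds with $\kappa=(1-2r)/(1+2s)$.*

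*Proof.* Let $b_n(f_0)=\int(f-f_0)d\bar\Pi_n$, and let $P_{<M}$ be the projection onto the coordinates $l<M$. Apply Lemma 6 to each of these coordinates, and to $|(I-P_{<M})(f-f_0)|$. Uniformly over $f_0\in K_B$, integers $M\ge1$ and $n\ge A$, this gives

$$R_n(f_0)\lesssim|P_{<M}b_n(f_0)|^2+M/n+n^{-2r}M^{-2s}.\tag{6}$$

For a symmetric prior $b_n(0)=0$, and we take $M\simeq n^{(1-2r)/(1+2s)}$.

In general we control the bias by convexity. Since $EW(f_0)=0$,

$$F_n(f_0)=-E\log\int e^{\sqrt nW(f)-n|f-f_0|^2/2}d\Pi(f).$$

By (F1), this is convex in $f_0$. Jensen's inequality under $\Pi_n$ gives, for all $h$ and all real $t$,

$$F_n(f_0+th)\le F_n(f_0)-nt\langle h,b_n(f_0)\rangle+nt^2|h|^2/2 .$$

The convex function of $t$ on the left thus has derivative $-n\langle h,b_n(f_0)\rangle$ at zero. Since $F_n\ge0$, it follows that

$$n|\langle h,b_n(f_0)\rangle|\le\max_\pm F_n(f_0\pm h).$$

By Hölder's inequality, a unit vector supported on $l<M$ has $B^\beta_p$-norm at most $M^\beta$. Hence, for every $B'>0$,

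$$\sup_{K_{B'/2}}|P_{<M}b_n|\le\frac{2M^\beta}{nB'}\sup_{K_{B'}}F_n .$$

Set $\gamma_0=r$ and $\gamma_{k+1}=(\beta r+2s\gamma_k)/(\beta+s)$. Since $s<\beta$, this sequence is non-decreasing and converges to $\theta r\le\beta/(2\beta+1)$. We claim that $R_n\lesssim n^{-2\gamma_k}$ uniformly on $K_{B/2^k}$, which proves the lemma.

For $k=0$, take $M=1$ in (6). If the claim holds for $k$, summation in Lemma 7(a) gives $F_n\lesssim n^{1-2\gamma_k}$ on the same ball. On the ball of half the radius, (6) then gives

$$R_n\lesssim M^{2\beta}n^{-4\gamma_k}+M/n+n^{-2r}M^{-2s}.$$

Choose $M\simeq n^{(2\gamma_k-r)/(\beta+s)}$. The first and third terms are of order $n^{-2\gamma_{k+1}}$. Also $M\lesssim n^{r/(\beta-s)}\le n^{1/(2\beta+1)}$, so the second term is of at most that order. ∎

**Lemma 11.** *Let a fixed log-concave prior satisfy (5) with some $\kappa>0$, and (1) at $f_0=0$ with $\varepsilon_n=n^{-r}$. Let $\mu_N$ be the prior law of $P_Nf$, and let $\alpha=s+r/\kappa$. Then, for large dyadic $N$,*

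$$\lambda_{N/128}(\mu_N)\lesssim N^{-2\alpha-1}.\tag{7}$$

*Proof.* Lemma 7(a) gives $F_n(0)\lesssim n^\kappa$. By Lemma 7(b), $\mu_N(|x|\le An^{-r}N^{-s})\ge e^{-Cn^\kappa}$. Choose $n\simeq N^{1/\kappa}$ with $Cn^\kappa\le N/128$, and apply Lemma 9(a). ∎

**Lemma 12.** *Let a log-concave prior satisfy (1) over $K_B$ with $\varepsilon_n=n^{-r}$.*

*(a) We have $r\le\varphi(w)$, even if the prior depends on $n$.*

*(b) If the prior is fixed and satisfies (5) and (7), with $\alpha\ge w$ and $0<\kappa(w-s)<r$, then $r\le\varphi(\alpha)$.*

*Proof.* Put $\alpha=w$ in case (a), and suppose that $r>\varphi(\alpha)$. For large dyadic $N$, set

$$z=B(2N)^{-w},\qquad n=\lceil C_1N^{(w-s)/r}\rceil .$$

Then $ze_l\in K_B$ for each $l$ in block $N$. If $C_1$ is large, (1), Markov's inequality and (F2) show that for each $f_0\in K_B$, with probability at least $0.9$,

$$\int|P_N(f-f_0)|^2d\Pi_n\le(z/8)^2.\tag{$*$}$$

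Let $\nu$ be the posterior law of $P_Nf$ when $f_0=0$, and let $\bar x$ be its mean. We claim that, on an event $\mathcal E$ of probability at least $0.8$,

$$|\bar x|\le z/8,\qquad\lambda_{N/64}(\nu)\le\sigma^2:=CN^{-2\alpha-1}.$$

In case (a), this follows from $(*)$, which bounds the trace of the covariance.

In case (b), (5) and Lemma 7(a, b) give $\Pi(n|f|^2\le H)\ge e^{-H}$ with $H=Cn^\kappa$. Here $H=o(N)$, because $\kappa(w-s)<r$. By Lemma 7(c) and $EZ_n=1$, with probability tending to one,

$$\int\sqrt{d\mu_N\,d\nu}\ \ge\ Z_n^{-1/2}\int L_n^{1/2}d\Pi\ \ge\ e^{-3H}\ \ge\ e^{-N/128}.$$

Lemma 9(b), (7) and $(*)$ now prove the claim.

Keep the same noise $W$, and replace the truth by $ze_l$. The posterior law of the block becomes $\nu$ tilted by $e^{nzx_l}$. The posterior mean of $f_l$ is therefore $\bar x_l+\Lambda_l'(nz)$, where

$$\Lambda_l(t)=\log\int e^{t(x_l-\bar x_l)}d\nu .$$

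Let $T$ be the projection onto the first $N/64$ eigenvectors of $\nu$. The assumption $r>\varphi(\alpha)$ means that $nz\sigma\to0$. Split $e_l=Te_l+(I-T)e_l$ and use the Cauchy-Schwarz inequality, with (F3) for the first part and (F2) for the second. On $\mathcal E$, this gives

$$\Lambda_l(t)\le t^2|Te_l|^2/n+Ct^2\sigma^2,\qquad0\le t\le2nz .$$

Since $\Lambda_l$ is convex and non-negative,

$$\Lambda_l'(nz)\le\frac{\Lambda_l(2nz)}{nz}\le4z|Te_l|^2+Cnz\sigma^2 .$$

The last term is $o(\sigma)$, and $\sigma=o(z)$. Moreover $\sum_l|Te_l|^2=N/64$, so at least half of the indices in the block have $|Te_l|^2\le1/32$. On $\mathcal E$, for each of these indices, the posterior mean of $f_l$ under $ze_l$ is smaller than $z/2$.

Averaging over $l$, we find one index for which this happens with probability at least $0.4$. But $(*)$, applied to $f_0=ze_l$, shows that this mean is at least $7z/8$ with probability at least $0.9$. This is a contradiction. ∎

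### 5.3 Upper bound for the self-rescaling prior

In this subsection $s>0$, $0<r<\bar r$, and (4) holds. The inequality $r<\bar r$ gives $a<\beta-s$ and $\tau_N\le N^{-\beta-1/2}$. All bounds are uniform over $f_0\in K_B$. Writing $x_N=P_Nf_0$, we have

$$|x_N|\le\|x_N\|_p\le BN^{-w},\qquad\|x_N\|_1\le BN^{1/2-\beta},\qquad|\langle x_N,u_N\rangle|\le BN^{-\beta}.$$

Given $\xi$, the blocks in (2) are independent. Denote their laws by $\Pi_{N,\xi}$. The second moment of $|U_N|$ is at most $2/N$, so

$$N^{2s}\int|x-x_N|^2d\Pi_{N,\xi}\lesssim\min(\xi,N^{-a})^2+\frac{\xi^2}{\log^2(2N)}+N^{-2(w-s)} .\tag{8}$$

**Lemma 13.** *For sufficiently small $\xi$, let $M=\xi^{-1/(\beta-s)}$ and $\delta_N=\xi\max(N,M)^{-s}$. For all dyadic $N$,*

$$-\log\Pi_{N,\xi}(|x-x_N|\le C\delta_N)\le C\big(1+\xi^{-1/r}\delta_N^2\big).$$

*Proof.* Let $C_1$ be a large constant, and let $N_1=\xi^{-1/(w-s)}$.

*Low frequencies: $N\le C_1M$.* Here $\delta_N\simeq M^{-\beta}$ and $\xi^{-1/r}\delta_N^2\simeq\xi^{-1/a}\ge M$.

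Conditionally on $U_N$, the vector $y=x_N-\rho_NU_N$ satisfies $\|y\|_1\lesssim N^{1/2-\beta}$. Shifting the Laplace density gives

$$P\big(|N^{-\beta-1/2}Y_N-y|\le M^{-\beta}\big)\ge e^{-CN}P\big(\|Y_N\|_\infty\le(N/M)^\beta\big)\ge e^{-CM}.$$

Along $u_N$, the variable $\tau_Ng_N$ must approximate $\zeta=\langle x_N,u_N\rangle-\xi v_N$, where $|\zeta|\lesssim N^{-\beta}$. It does so within $M^{-\beta}$ with probability at least $cM^{-\beta}e^{-\zeta^2/(2\tau_N^2)}$. Finally,

$$\zeta^2/\tau_N^2\lesssim N^{(\beta-s)/a}\lesssim\xi^{-1/a}.$$

The two events are independent and $Q_N$ is a contraction, so the claim follows.

*Intermediate frequencies: $C_1M<N\le N_1$.* Now $N^{-\beta}\le\delta_N\le N^{-w}$. With probability at least $1/2$, the Laplace term and the error along $u_N$ are both $O(\delta_N)$. It remains to approximate $x_N$ by $\rho_NU_N$.

Define $k\in[1,N]$ by $N^{-w}k^{1/2-1/p}=\delta_N$. Let $h$ retain the $\lfloor k\rfloor$ coordinates of $x_N$ that are largest in modulus. The $\ell^p$-bound on $x_N$ gives

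$$|x_N-h|\le B\delta_N,\qquad\|h\|_1\le B\sqrt k\,\delta_N .$$

Also $\|h\|_1\le BN^{1/2-\beta}\le\rho_N/2$, provided that $C_1$ is large and $\xi$ is small.

The $\ell^1$-ball with centre $h$ and radius $\rho_N-\|h\|_1$ lies in the support of $\rho_NU_N$. At least half of its volume is within distance $2\rho_N/\sqrt N\le2\delta_N$ of $h$. Therefore

$$P(|\rho_NU_N-h|\le2\delta_N)\ge\tfrac12\big(1-\|h\|_1/\rho_N\big)^N\ge\tfrac12\exp\big(-2BN\sqrt k\,\delta_N/\rho_N\big).$$

It suffices to show that

$$D(\xi):=\frac{\xi^{-1/r}\delta_N\,\rho_N(\xi)}{N\sqrt k}\ge1\qquad\text{for }N^{-(\beta-s)}\le\xi\le N^{-(w-s)} .$$

For fixed $N$, both $\delta_N$ and $k$ are constant multiples of powers of $\xi$ on this interval. Hence $\log D$ is concave in $\log\xi$, and we need only check the endpoints.

At the left endpoint, $k=N$ and $D=N^{(\beta-s)/r-2\beta-1}\ge1$, since $r<\bar r$. At the right endpoint, $k=1$ and

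$$D=N^{(w-s)/r-w-\max(w,s+a)-1/2}\ge1$$

by (4).

*High frequencies: $N>N_1$.* By (8), the second moment about $x_N$ is $O(\delta_N^2)$. Apply Markov's inequality. ∎

**Lemma 14.** *For the prior $\Pi^*_r$ and all large $n$,*

$$\sup_{f_0\in K_B}\int\|f-f_0\|^2_{H^s}\,d\bar\Pi_n\le n^{-2r}(\log n)^C .$$

*Proof.* Write $\Pi$ for the joint prior law of $f$ and the latent variables. Let $\varepsilon=n^{-r}$, so that $n\varepsilon^{2\theta}=\varepsilon^{-1/a}$.

*Step 1: prior mass.* For small $\xi$,

$$-\log q(\xi)=a\sum_{N<\xi^{-1/a}}N\log(\xi^{-1/a}/N)\simeq\xi^{-1/a}.$$

Restrict to $\xi\in[\varepsilon,2\varepsilon]$. Apply Lemma 13 to the $O(\log n)$ blocks with $N\le n^{1/s}$, noting that $\delta_N\le\xi^\theta$. By (8), the remaining blocks have total second moment $O(n^{-2})$ about $f_0$. Conditional independence gives

$$\Pi(n|f-f_0|^2\le H)\ge e^{-H},\qquad H:=C\varepsilon^{-1/a}\log n .\tag{9}$$

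*Step 2: localisation of $\xi$.* Fix a block $N$, and let $\pi_N$ be the posterior law of $\xi$ given only the observations *outside* that block. Set

$$\xi_-=c\,\varepsilon(\log n)^{-a},\qquad\xi_+=C\varepsilon(\log n)^{3/2}.$$

We show that, for suitable constants and uniformly in $N$,

$$E\,\pi_N(\xi\notin[\xi_-,\xi_+])\lesssim e^{-H/8}.\tag{10}$$

Let $M=\varepsilon^{-1/(\beta-s)}$. Choose a dyadic $M'\in[M,4M)$ different from $N$, and put $u=u_{M'}$ and $\eta=\sqrt{H/n}$. For large $n$,

$$\tau_{M'}\le n^{-1/2},\qquad|\langle f_0,u\rangle|\le\eta,\qquad\xi_+v_{M'}\ge10\eta .$$

The proof of Lemma 7(c) also applies when one block is deleted from the likelihood. By (9), outside an event of probability $2e^{-H/8}$, the normalising constant is at least $e^{-2H}$ and $W(u)\le\sqrt H$.

The events $\{\xi<\xi_-\}$ and $\{|\tau_{M'}g_{M'}|>3\eta\}$ have prior probability $O(e^{-3H})$. The likelihood ratio has expectation one, so they contribute $O(e^{-H})$ to (10).

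On the rest of $\{\xi>\xi_+\}$ we have $y:=\langle f-f_0,u\rangle\ge6\eta$. The likelihood ratio is the product of $\exp(\sqrt nW(u)y-ny^2/2)$ and an independent factor of expectation one. When $W(u)\le\sqrt H$, the first factor is at most $e^{-12H}$. This proves (10).

*Step 3: risk in each block.* Given the observations outside block $N$, the law of $P_Nf$ is

$$\mu=\int\Pi_{N,\xi}\,\pi_N(d\xi).$$

It is a marginal of a log-concave reweighting of $\Pi^*_r$, so it is log-concave by (F1). It is also independent of the noise in block $N$. The full posterior of the block is obtained by updating $\mu$ with the observations in that block. We may therefore apply Lemma 8 conditionally, with prior $\mu$. Write

$$R_{n,N}=\int|P_N(f-f_0)|^2d\bar\Pi_n .$$

First let $N\le N_1:=\varepsilon^{-1/(w-s)}$. On the event $\pi_N([\xi_-,\xi_+])\ge1/2$, Lemma 13 verifies the hypothesis of Lemma 8(a) with

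$$H_N=C\big(1+(n+\xi_-^{-1/r})\,\xi_+^2N^{-2s}\big).$$

The complementary event has probability $O(e^{-H/8})$, and there we use Lemma 8(b) and (8). Since $\xi_-^{-1/r}\le n(\log n)^C$, we obtain

$$N^{2s}R_{n,N}\lesssim\varepsilon^2(\log n)^C+N^{2s}/n .$$

By (4), $n\varepsilon^2N^{-2s}\ge N_1^{(w-s)/r-2w}\ge1$, so the last term is at most $\varepsilon^2$. There are $O(\log n)$ such blocks.

Now let $N>N_1$. By (10) and $\xi\le1$, we have $E\int\xi^2d\pi_N\lesssim\xi_+^2$. Lemma 8(b) and (8) give

$$N^{2s}R_{n,N}\lesssim\min(\xi_+^2,N^{-2a})+\frac{\xi_+^2}{\log^2(2N)}+N^{-2(w-s)} .$$

The sum over dyadic $N>N_1$ is $O(\xi_+^2\log n)$. Adding the two ranges completes the proof. ∎

### 5.4 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* By Lemma 6, $\sup_{\mathcal F}R_n\lesssim\varepsilon_n^2+1/n$. Lemma 7(a, b) gives

$$\inf_{f_0\in\mathcal F}\Pi(|f-f_0|\le A\varepsilon_n)\ge e^{-H_n},\qquad1\le H_n=O(n^{1-2r}).$$

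If $\varepsilon_n=o(n^{-r})$, we can take $H_n=o(n^{1-2r})$. Choosing $n\simeq N^{1/(1-2r)}$ with $H_n\le N$ in Lemma 9(a) yields

$$\lambda_N(\Pi)\lesssim N^{-1/(1-2r)}.$$

Let $V_N$ be spanned by the prior mean and the first $N$ eigenvectors. For $f_0\in\mathcal F$, choose a unit vector $u\perp V_N$ with $\langle u,f_0\rangle=\operatorname{dist}(f_0,V_N)$. Under the prior, $\langle u,f\rangle$ is centred and has variance at most $\lambda_N(\Pi)$. It is at least $\langle u,f_0\rangle-A\varepsilon_n$ with probability at least $e^{-H_n}$. By (F2), for every $n\ge A$,

$$\operatorname{dist}(f_0,V_N)\lesssim\varepsilon_n+H_n\sqrt{\lambda_N(\Pi)} .$$

Taking $n^{1-r}\simeq N^{1/(2-4r)}$ proves both statements about the widths.

The spaces $V_N$ are nested. There is therefore an orthonormal system $(e'_l)$ whose first $N$ elements approximate $\mathcal F$ to accuracy $O(N^{-\omega})$. Give its coefficients independent $N(0,l^{-1-2\omega})$ priors. The conjugate formulas give

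$$R_n(f_0)\le\sum_l\frac{\langle f_0,e'_l\rangle^2}{(1+nl^{-1-2\omega})^2}+2\sum_l\min(n^{-1},l^{-1-2\omega}).$$

Summation over dyadic blocks bounds this by $Cn^{-2\omega/(2\omega+1)}$, and $\omega/(2\omega+1)=r'$. ∎

*Proof of Corollary 5.* For $r=r_J$ we have $\omega=1/2$. Let $T_A$ be the set of $t$ such that $1_{[0,t]}$ satisfies the inequality in (1), with $s=0$, for all $n\ge A$. It is closed, as in the proof of Theorem 1(iv). By Theorem 4, the class $\{1_{[0,t]}:t\in T_A\}$ has widths $o(N^{-1/2})$.

Suppose that $T_A$ has positive measure. It then contains $2N+1$ points with gaps at least $c/N$. The consecutive differences of the corresponding steps are $2N$ orthogonal functions, each of squared norm at least $c/N$. For any subspace of dimension $N$, one of them has at least half of its squared norm orthogonal to that subspace. The widths are thus at least $c'N^{-1/2}$, a contradiction. Hence $\bigcup_AT_A$ is null.

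For the upper bound, let $\alpha=1/\sqrt2$. On a bounded subset of $BV\subset B^1_{1\infty}$ we have $\|P_Nf_0\|_1\lesssim N^{-1/2}$. Truncating $f_0$ at a level of order $\varepsilon^{-2}$ gives $h$ with

$$|h-f_0|\le\varepsilon,\qquad\sum_ll^{1/2+\alpha}|h_l|\lesssim\varepsilon^{-2\alpha}=\varepsilon^{-1/\alpha}.$$

The centred small ball probabilities satisfy $-\log\Pi^{\rm L}_\alpha(|f|\le\varepsilon)\lesssim\varepsilon^{-1/\alpha}$ [5]. Shifting the Laplace densities by $h$ therefore gives

$$-\log\Pi^{\rm L}_\alpha(|f-f_0|\le2\varepsilon)\lesssim\varepsilon^{-1/\alpha}.$$

Lemma 8(a) yields the rate $n^{-\alpha/(2\alpha+1)}=n^{-r_J}$. ∎

## References

[1] S. Agapiou, M. Burger, M. Dashti and T. Helin. Sparsity-promoting and edge-preserving maximum a posteriori estimators in non-parametric Bayesian inverse problems. *Inverse Problems* 34, 045002, 2018.

[2] S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* 52, 1433–1459, 2024.

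[3] S. Agapiou, I. Castillo and P. Egels. Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543.

[4] S. Agapiou, I. Castillo and P. Egels. Leveraging tails for adaptation. arXiv:2606.20480.

[5] S. Agapiou, M. Dashti and T. Helin. Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* 27, 1616–1642, 2021.

[6] S. Agapiou and A. Savva. Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. *Bernoulli* 30, 2275–2300, 2024.

[7] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30, 878–910, 2024.

[8] A. R. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, Springer, 1987.

[9] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252, 1974.

[10] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389, 1976.

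[11] I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299, 2008.

[12] I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 1986–2018, 2015.

[13] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2340–2381, 2014.

[14] E. Dolera, S. Favaro and M. Giordano. On strong posterior contraction rates for Besov-Laplace priors in the white noise model. arXiv:2411.06981, first version (November 2024) and revised version.

[15] E. Dolera, S. Favaro and E. Mainini. Strong posterior contraction rates via Wasserstein dynamics. *Probab. Theory Related Fields* 189, 659–720, 2024.

[16] E. Dolera and E. Mainini. Lipschitz continuity of probability kernels in the optimal transport framework. *Ann. Inst. Henri Poincaré Probab. Stat.* 59, 1778–1812, 2023.

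[17] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26, 879–921, 1998.

[18] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B* 57, 301–369, 1995.

[19] S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531, 2000.

[20] M. Giordano. Besov-Laplace priors in density estimation: optimal posterior contraction rates and adaptation. *Electron. J. Stat.* 17, 2210–2249, 2023.

[21] Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075.

[22] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025. arXiv:2412.15044.

[23] M. Lassas, E. Saksman and S. Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Probl. Imaging* 3, 87–122, 2009.

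[24] M. Lassas and S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20, 1537–1563, 2004.

[25] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
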